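# A Short Safety Proof for Measurement-Robust Control Barrier Functions via Tilted Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback controller usually acts on an estimate of the state, while its safety guarantee must hold for the true state. The Measurement-Robust Control Barrier Functions (MR-CBFs) of Dean, Taylor, Cosner, Recht and Ames give such a guarantee, by a proof that ultimately rests on Nagumo's invariance theorem. We give a complete proof in three displayed inequalities, using only elementary calculus. As in the original, the closed loop is locally Lipschitz and the barrier function is continuously differentiable with zero a regular value. The error bound and the robust constraint are needed only on the boundary of the safe set. The Lipschitz coefficients in the constraint must be valid between each boundary state and its estimate. The original proof also uses this property, although its statement mentions only the safe set. A scalar example shows that coefficients valid on the safe set alone do not guarantee safety.

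## 1 Introduction

Safety filters increasingly act on state estimates produced by cameras and learned models. Their guarantees depend on an error bound, on several Lipschitz coefficients, and on the regularity of the closed loop. A designer needs to know where each of these assumptions must hold, and a short proof with nothing imported makes this easy to see.

Control Barrier Functions (CBFs) [2, 3] express safety as an inequality on the input. Dean et al. [1] tightened this inequality to account for bounded estimation error. Their main result [1, Theorem 2] is that the tightened inequality keeps the true state safe. The construction has since been combined with backup sets [4], and other treatments of state uncertainty appear in [5, 6].

The proof in [1] recovers the CBF inequality at the true state and then cites the CBF safety theorem, which is proved in [7] by citing Nagumo's theorem [8]. The shortest version we know is that of Cosner et al. [4, proof of Theorem 3]. It makes the first step pointwise, but still imports the invariance step. Scalar comparison arguments [9] avoid Nagumo's theorem by assuming the barrier inequality outside the safe set as well, which the MR-CBF theorem does not assume.

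In this work we prove invariance directly. We add a small term $\delta t\mathbf v$ to a trajectory that is supposed to escape, and differentiate at the last time the resulting curve meets the boundary. Perturbing a function to make a weak inequality strict is a classical device in differential inequalities [13]. The closest precedent we know is Hamilton's proof of the tensor maximum principle [14, Section 9], which adds a term affine in time to the solution over a short interval. Neither this device nor the invariance criterion is new. Our contribution is to use the device on the regular, possibly nonconvex, safe set of an MR-CBF.

This yields two results. First, we prove MR-CBF safety without tangent cones, distance functions, auxiliary differential equations or Grönwall's inequality. The proof keeps the regularity assumptions of [1] and requires the Lipschitz bounds between boundary states and their estimates. Second, we show that this requirement cannot be omitted. It is used in the proof in [1], and the printed statement is false if its Lipschitz hypothesis is read as applying only to pairs of safe points.

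Section 2 fixes the setting. Section 3 states the safety theorem and compares its proof with earlier ones, and Section 4 examines the hypotheses. The proof of the theorem is in Appendix A, and the counterexample is verified in Appendix B.

## 2 Background

This section recalls the setting of [1]. All norms are Euclidean.

A control affine system is driven by a controller that sees a measurement $\mathbf y$ and a state estimate $\widehat{\mathbf x}$:

$$
\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u,\qquad \mathbf y=\mathbf p(\mathbf x),\qquad \widehat{\mathbf x}=\widehat{\mathbf q}(\mathbf y),\qquad \mathbf u=\mathbf k(\mathbf y,\widehat{\mathbf x}). \tag{1}
$$

Here $\mathbf x,\widehat{\mathbf x}\in\mathbb R^n$, $\mathbf u\in\mathbb R^m$ and $\mathbf y\in\mathbb R^k$. The maps $\mathbf f,\mathbf g,\mathbf p,\widehat{\mathbf q},\mathbf k$ are locally Lipschitz, and hence so is the closed-loop vector field:

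$$
\dot{\mathbf x}=\mathbf F(\mathbf x)\triangleq\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\,\mathbf k\big(\mathbf p(\mathbf x),\widehat{\mathbf q}(\mathbf p(\mathbf x))\big). \tag{2}
$$

A continuously differentiable function $h:\mathbb R^n\to\mathbb R$ determines the *safe set* $\mathcal C\triangleq\{h\ge0\}$, and we write $\partial\mathcal C\triangleq\{h=0\}$. Zero is a *regular value* of $h$ if $\nabla h$ vanishes nowhere on $\partial\mathcal C$.

**Definition 1** (*Safety*). The system (2) is *safe* with respect to $\mathcal C$ if every solution starting in $\mathcal C$ stays in $\mathcal C$ for as long as it exists.

Write $L_{\mathbf f}h=\nabla h^\top\mathbf f$ and $L_{\mathbf g}h=\nabla h^\top\mathbf g$. Given $\alpha:\mathbb R\to\mathbb R$, set

$$
c(\mathbf x,\mathbf u)\triangleq L_{\mathbf f}h(\mathbf x)+L_{\mathbf g}h(\mathbf x)\mathbf u+\alpha(h(\mathbf x)).
$$

The ordinary CBF constraint is $c(\mathbf x,\mathbf u)\ge0$, with $\alpha$ in the class $\mathcal K_{\infty,e}$ of increasing homeomorphisms of $\mathbb R$ that fix $0$. Its robust counterpart is evaluated at the estimate and carries a margin.

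**Definition 2** (*MR-CBF*, [1]). Let zero be a regular value of $h$, and let $a,b:\mathbb R^k\to[0,\infty)$. Then $h$ is an *MR-CBF* with parameter function $(a,b)$ if, for some $\alpha\in\mathcal K_{\infty,e}$, the measurement and estimate of every $\mathbf x\in\mathcal C$ satisfy

$$
\sup_{\mathbf u\in\mathbb R^m}\big[c(\widehat{\mathbf x},\mathbf u)-a(\mathbf y)-b(\mathbf y)\|\mathbf u\|\big]>0 .
$$

The inputs for which the bracket is nonnegative form the set $K_{\text{mr-cbf}}(\mathbf y,\widehat{\mathbf x})$.

## 3 Measurement-Robust Safety

This section states the safety theorem, recovers the result of [1] from it, and explains what the new proof removes.

**Theorem 1.** *Let the maps in (1) be locally Lipschitz, let $h$ be continuously differentiable with zero a regular value, and let $\alpha(0)=0$. Fix a function $\epsilon:\mathbb R^k\to[0,\infty)$ and constants $\mathfrak L_{L_{\mathbf f}h},\mathfrak L_{L_{\mathbf g}h},\mathfrak L_{\alpha\circ h}\ge0$. Suppose that for every $\mathbf x\in\partial\mathcal C$, with $\mathbf y,\widehat{\mathbf x},\mathbf u$ given by (1):*

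- *(i) $\|\widehat{\mathbf x}-\mathbf x\|\le\epsilon(\mathbf y)$;*
- *(ii) $\|\varphi(\widehat{\mathbf x})-\varphi(\mathbf x)\|\le\mathfrak L_\varphi\|\widehat{\mathbf x}-\mathbf x\|$ for each $\varphi\in\{L_{\mathbf f}h,\ L_{\mathbf g}h,\ \alpha\circ h\}$;*
- *(iii) $c(\widehat{\mathbf x},\mathbf u)\ge\epsilon(\mathbf y)\big(\mathfrak L_{L_{\mathbf f}h}+\mathfrak L_{\alpha\circ h}+\mathfrak L_{L_{\mathbf g}h}\|\mathbf u\|\big)$.*

*Then (2) is safe with respect to $\mathcal C$.*

The proof is in Appendix A. The set $\mathcal C$ need not be compact or convex, $\nabla h$ need not be Lipschitz, $\epsilon$ may vanish, and (iii) may hold with equality.

Condition (iii) says exactly that $\mathbf u\in K_{\text{mr-cbf}}(\mathbf y,\widehat{\mathbf x})$ for the parameter function

$$
(a,b)=\big(\epsilon\,(\mathfrak L_{L_{\mathbf f}h}+\mathfrak L_{\alpha\circ h}),\ \epsilon\,\mathfrak L_{L_{\mathbf g}h}\big). \tag{3}
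$$

The following is therefore a special case.

**Corollary 1** ([1, Theorem 2], with the domain of the Lipschitz coefficients corrected). *In the setting of Section 2, suppose that for each $\mathbf x\in\mathcal C$ the error $\widehat{\mathbf x}-\mathbf x$ lies in a set $\mathcal E(\mathbf y)$ whose elements have norm at most $\epsilon(\mathbf y)$. Let $h$ be an MR-CBF with parameter function (3), where each $\mathfrak L_\varphi$ is a Lipschitz coefficient of $\varphi$ on $\mathcal C\cup\widehat{\mathbf q}(\mathbf p(\partial\mathcal C))$. If the locally Lipschitz controller satisfies $\mathbf k(\mathbf y,\widehat{\mathbf x})\in K_{\text{mr-cbf}}(\mathbf y,\widehat{\mathbf x})$ whenever $\mathbf x\in\mathcal C$, then (2) is safe with respect to $\mathcal C$.*

When the estimates of boundary states lie in $\mathcal C$, this gives the theorem as printed in [1]. In general it assumes no more than the proof in [1] uses, since that proof applies the Lipschitz bounds between every safe state and its estimate.

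Conditions (i)–(iii) give $\nabla h\cdot\mathbf F\ge0$ on $\partial\mathcal C$ in one line, by the estimate of [1] in the pointwise form of [4]. The difficulty is that this inequality is not strict, so it does not immediately exclude a tangential exit. There are three standard ways to finish.

- *Polygonal approximation* [8]. One identifies the tangent directions to $\mathcal C$, builds polygons with vertices in $\mathcal C$, and extracts a convergent subsequence. One then shows that the limit solves (2) and invokes uniqueness.
- *Distance to the set* [10, 11, 12]. One takes a nearest point of $\mathcal C$ and relates the normal there to $\nabla h$. One then bounds a one-sided derivative of the distance, which need not be differentiable, and integrates the resulting differential inequality.
- *Perturbation of the vector field* (folklore). One solves a family of equations whose fields point strictly inward and proves invariance for each. One then passes to the limit using continuous dependence of solutions.

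The first two methods apply to arbitrary closed sets, a generality that MR-CBFs do not need. Our proof is nearest to the third, but it replaces the perturbed solutions by the explicit curve $\mathbf x(t)+\delta t\mathbf v$, where $\mathbf v$ is the gradient of $h$ at the exit point. This curve gains inward velocity of order $\delta$, while the vector field along it changes only by order $\delta t$. For small $t$ the gain dominates. No existence, uniqueness, comparison or continuous dependence theorem is used, and nothing is integrated.

## 4 Role of the Hypotheses

This section shows that the correction in Corollary 1 is needed, as are the two regularity assumptions.

The statement in [1] asks for Lipschitz coefficients on $\mathcal C$. However, the estimate of a safe state can lie outside $\mathcal C$, where such coefficients give no information.

**Proposition 1.** *For every constant $\epsilon>0$ there is a scalar system that is not safe, yet satisfies all hypotheses of [1, Theorem 2] with error bound $\epsilon$ when the Lipschitz bounds are required only between points of $\mathcal C$.*

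The example is given in Appendix B. Coefficients valid on all of $\mathbb R^n$, as specified in [4, Eq. (17)], avoid the problem. By Theorem 1, it is enough that they be valid between each boundary state and its estimate.

For the regularity assumptions, take $\dot x=u$ with exact measurements, $\epsilon=0$ and $\alpha(r)=r$. Conditions (i)–(iii) hold in both of the following standard examples.

- With $h(x)=x^3$ and $u=-1$, as in [9], zero is not a regular value. The solution $x(t)=-t$ leaves $\mathcal C$.
- With $h(x)=x$ and $u=-\sqrt{|x|}$, the controller is continuous but not locally Lipschitz. The solution $x(t)=-t^2/4$ leaves $\mathcal C$.

## 5 Conclusion

For a locally Lipschitz closed loop and a continuously differentiable barrier function with zero a regular value, MR-CBF safety follows from one Lipschitz estimate and one derivative along a tilted trajectory. The error bound and the robust constraint matter only at boundary states. The Lipschitz bounds must extend from those states to their estimates, including estimates that lie outside the safe set.

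## A Tilted Trajectory Safety Proof

This appendix proves Theorem 1. Recall that $\mathbf F$ is locally Lipschitz, $\nabla h$ is continuous and nonzero on $\partial\mathcal C$, and (i)–(iii) hold on $\partial\mathcal C$.

*Proof of Theorem 1.* At any $\mathbf x\in\partial\mathcal C$ we have $\alpha(h(\mathbf x))=0$, so (i)–(iii) and the Cauchy–Schwarz inequality give

$$
\nabla h(\mathbf x)\cdot\mathbf F(\mathbf x)=c(\mathbf x,\mathbf u)\ \ge\ c(\widehat{\mathbf x},\mathbf u)-\epsilon(\mathbf y)\big(\mathfrak L_{L_{\mathbf f}h}+\mathfrak L_{\alpha\circ h}+\mathfrak L_{L_{\mathbf g}h}\|\mathbf u\|\big)\ \ge\ 0. \tag{4}
$$

Suppose a solution starts in $\mathcal C$ and is outside $\mathcal C$ at some later time. Measure time from its last preceding visit to $\partial\mathcal C$, so that $h(\mathbf x(0))=0$ and $h(\mathbf x(T))<0$ for all small $T>0$. Put $\mathbf v=\nabla h(\mathbf x(0))\ne\mathbf 0$, and let $L$ be a Lipschitz coefficient of $\mathbf F$ on a ball centered at $\mathbf x(0)$.

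For each small $T>0$, choose $\delta\in(0,1)$ so small that the curve $\mathbf z(t)=\mathbf x(t)+\delta t\mathbf v$ also satisfies $h(\mathbf z(T))<0$. Since $\delta<1$, the arcs $\mathbf x([0,T])$ and $\mathbf z([0,T])$ shrink to $\mathbf x(0)$ as $T\to0$. In particular, they lie in the ball for small $T$.

Since $h(\mathbf z(0))=0$, the function $h\circ\mathbf z$ has a last zero $\tau\in[0,T)$, and it is negative on $(\tau,T]$. Its right derivative at $\tau$ is therefore nonpositive, while (4) applies at the boundary point $\mathbf z(\tau)$. With $\mathbf x$ and $\mathbf z$ evaluated at $\tau$, this says

$$
\nabla h(\mathbf z)\cdot\big(\mathbf F(\mathbf x)+\delta\mathbf v\big)\ \le\ 0\ \le\ \nabla h(\mathbf z)\cdot\mathbf F(\mathbf z). \tag{5}
$$

Rearranging, and using $\|\mathbf z-\mathbf x\|\le\delta T\|\mathbf v\|$, we obtain

$$
\nabla h(\mathbf z)\cdot\mathbf v\ \le\ \frac1\delta\,\nabla h(\mathbf z)\cdot\big(\mathbf F(\mathbf z)-\mathbf F(\mathbf x)\big)\ \le\ LT\,\|\nabla h(\mathbf z)\|\,\|\mathbf v\|. \tag{6}
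$$

As $T\to0$ we have $\nabla h(\mathbf z)\to\mathbf v$, so (6) gives $\|\mathbf v\|^2\le0$. This contradicts $\mathbf v\ne\mathbf 0$. ∎

## B Lipschitz Domain Counterexample

This appendix verifies Proposition 1.

*Proof of Proposition 1.* Let $n=m=k=1$, and take

$$
f(x)=3\max\{-x,0\},\qquad g(x)=1,\qquad h(x)=x,\qquad \alpha(r)=r,
$$

$$
p(x)=x,\qquad \widehat q(y)=y-\epsilon,\qquad \mathcal E(y)=[-\epsilon,\epsilon],\qquad \mathbf k(y,\widehat x)=\epsilon-\widehat x-f(\widehat x).
$$

The standing assumptions of [1] hold. All the maps are Lipschitz, $p$ has a Lipschitz inverse, and the error lies in the compact set $\mathcal E(y)$. Zero is a regular value of $h$, and $\mathcal C=[0,\infty)$ is the closure of its interior.

On $\mathcal C$ we have $L_fh=0$, $L_gh=1$ and $\alpha(h(x))=x$, with Lipschitz coefficients $0$, $0$ and $1$ respectively. The parameter function (3) is thus $(\epsilon,0)$. The function $c(\widehat x,u)=f(\widehat x)+u+\widehat x$ is unbounded above in $u$, so $h$ is an MR-CBF. Moreover $c(\widehat x,\mathbf k(y,\widehat x))=\epsilon$, so the controller always takes values in $K_{\text{mr-cbf}}(y,\widehat x)$.

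At $x=0$, however, the estimate is $\widehat x=-\epsilon$, and

$$
\dot x=f(0)+\mathbf k(0,-\epsilon)=\epsilon+\epsilon-3\epsilon=-\epsilon<0 .
$$

The solution starting at $0\in\mathcal C$ therefore leaves $\mathcal C$ immediately. ∎
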